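\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Nest}{\mathrm{Nest}}
\newcommand{\rmax}{r^{\max}}

\title{The cost of max bandit search on trees:\\
one policy for log-concave tails and every other admissible tail assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max bandit indices such as the probability of improvement (PI) are used in tree search to find one outstanding leaf. Their theory, however, concerns a single node, where no policy is more than $K$ times faster than pulling the $K$ arms in turn. We determine what can be gained on the whole tree. Suppose that the tail of the rollout reward below every node lies approximately in a class of functions. We associate a combinatorial quantity with the class, called its ladder number. For every class with three closure properties, we prove that this number determines the minimax number of leaf evaluations up to a polynomial. A single anytime policy, NestedPI, attains the bound for all classes at once. It knows neither the class nor the target, has no value function, and only compares rewards. We compute the ladder number of log-concave tails, which include the Gaussian tails assumed by the PIUCB algorithm. With depth $D$, branching $K$, and a sufficiently deep tree, reaching a fraction $1-\varepsilon$ of the top-$1/N$ reward level takes
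$\exp\Theta\big(\min\{\ln N,\sqrt{\ln N\,\ln(KD)\,\ln(1/\varepsilon)}\}\big)$
evaluations once $N$ exceeds a fixed power of $KD$, whereas random search takes about $N$. Thus the shape of the tails alone permits a superpolynomial gain over random search, and we identify its order.
\end{abstract}

\section{Introduction}

In the max bandit problem \citep{cicirello2005}, a player is judged by the largest reward observed. \citet{kikkawa2024b} described this problem through an oracle quantity, such as the probability of improvement (PI), and studied upper confidence bound (UCB) policies for it. Their application is materials discovery. A molecule is built by a sequence of choices, its property is computed at the end, and Monte Carlo Tree Search (MCTS) uses a max bandit index at every choice. Their MaxSearch and PIUCB indices extrapolate the tail of the rollout reward below each node with a Gaussian model.

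An analysis of one node cannot explain a large gain in this application. If arm $k$ reaches the level $x$ with probability $S_k(x)$, every policy misses $x$ in $T$ pulls with probability at least $(1-\max_kS_k(x))^T$. Pulling the $K$ arms in turn does as well in $KT$ pulls. Any larger gain must come from the depth of the tree. There a new difficulty appears: the PI over an ambitious target is too small to be observed at the nodes where the first choices are made. This leads to the question we answer. \emph{Given an assumption on the tails at the nodes, how many evaluations are needed to reach a rare reward level, and which policy achieves this?}

The answer depends on how long the advantage of a node can stay hidden. A descendant may be much more likely than its ancestor to reach the target, while this advantage becomes fully visible only above some lower threshold. Recognizing the descendant then requires solving the problem for the lower threshold, where the same thing may happen again. The ladder number is the largest number of such steps that the tail assumption allows. We show that each step multiplies the optimal cost by a polynomial factor, and that nothing else matters.

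The Related Work and Contributions sections place the result in the literature. The Preliminaries section defines the problem, the ladder number, and the policy. The Key Claims section states the main theorem and reduces it to an upper bound and a lower bound, which are established in the Proofs section. The Discussion section applies the theorem to particular tail assumptions, and the Summary section lists its limitations.

\section{Related Work}

The max bandit problem with $K$ arms has been studied under parametric or semiparametric tails \citep{cicirello2005,carpentier2014} and with distribution-free methods \citep{streeter2006,baudry2022}. \citet{nishihara2016} showed that a slowdown by the factor $K$ is unavoidable for arbitrary distributions. \citet{kikkawa2024a,kikkawa2024b} and \citet{asai2024} placed indices based on extreme values inside MCTS \citep{kocsis2006}. Their analyses concern one node, and their evidence on trees is experimental.

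The closest guarantee is due to \citet{li2026}. In a two-stage Gaussian model, they prove that a tail-guided search with budget $T$ matches random search with budget $T^{1+\gamma}$ for a constant $\gamma>0$. They name recursive tree search as a direction for future work. Their last stage is noisy, whereas our leaves have fixed rewards, as in the molecular application. We obtain the budget $T^{\Omega(\ln T/\ln(KD))}$, up to a fixed relative loss in reward, with no parametric model. Other guarantees for tree search assume smoothness of the reward with respect to the tree \citep{coquelin2007,munos2011} or a random model with independent edges \citep{karp1983,addario2020}. We know of no published characterization of the cost in terms of a class of tails.

When approximate values of the nodes are supplied, rare leaves can be sampled efficiently by the random walk of \citet{sinclair1989}, which \citet{rohatgi2025} extended to imperfect verifiers. Splitting with a suitable importance function serves the same purpose \citep{dean2009}. Here no such values are supplied.

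Our policy combines known devices. Scoring a node by a search of lower level is the idea of nested Monte Carlo search and its beam version \citep{cazenave2009,cazenave2012}. Random pruning with compensating weights goes back to \citet{kahn1951}, and \citet{prellberg2004} use it for many levels of an observable at once. Our pruning probabilities are sensitivities in the sense of \citet{langberg2010}. That all monotone statistics can be sampled together at logarithmic overhead was observed by \citet{cohen2015}. That crude estimates at all nodes can be turned into better ones is the principle of \citet{sinclair1989}. The ladder number is similar in spirit to the eluder dimension \citep{russo2013}, and our hard instance has a recursive form resembling recursive Fourier sampling \citep{bernstein1997}.

\section{Contributions}

\begin{itemize}
\item We introduce the ladder number and prove that it determines the minimax cost of max bandit tree search, up to a polynomial, for every admissible class of tails (Theorem~\ref{thm:main}).
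\item We give one parameter-free, comparison-based policy that attains this cost for all classes. Its guarantee holds for each individual tree and tolerates exceptional nodes (Proposition~\ref{prop:upper}).
\item For log-concave tails, we determine the logarithm of the cost up to absolute constants, jointly in the rarity of the target, the accuracy, the tolerance, the depth, and the branching (Corollary~\ref{cor:lc}).
\end{itemize}

\section{Preliminaries}

\begin{definition}[tree max bandit problem]
A tree with root $o$ has all its leaves at depth $D\ge2$ and at most $K\ge2$ children per node. A rollout moves from a node $v$ to its child $u$ with probability $\pi(u|v)>0$ until it reaches a leaf. The player knows the tree and $\pi$. Each leaf $a$ has an unknown fixed reward $r(a)\ge0$. In each round the player evaluates one leaf, and $\rmax_T$ is the largest reward seen in $T$ rounds. We write $\PP_v$ for the law of a rollout from $v$, and
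\[
S_v(\xi):=\PP_v[r\ge\xi]
\]
for the tail of $v$, that is, its PI at the threshold $\xi$.
\end{definition}

\begin{definition}[tail assumption]
Fix an integer $X\ge1$. A \emph{profile} is a nonincreasing function $f:\{0,\dots,X\}\to[0,\infty)$ with $f(0)>0$. A \emph{class} $\cC$ is a set of profiles closed under multiplication by positive constants. Let $f\in\cC$ and $\delta\ge0$. An instance has \emph{type} $(\cC,f,\delta)$ if every node $v$ has a profile $f_v\in\cC$ with
\begin{equation}\label{eq:type}
f_v\le S_v\le e^{\delta}f_v\quad\text{on }\{0,\dots,X\},
\end{equation}
and $f_o$ is a multiple of $f$. Throughout,
\[
\Gamma:=\delta+\ln(KD).
\]
\end{definition}

\begin{remark}
Our policy only compares rewards, so the integers can stand for any increasing grid of thresholds. No bound below depends on $X$. The tolerance $\delta$ accommodates the steps of tails on a finite tree. A polynomial factor in (\ref{eq:type}) does not change the order of $\Gamma$.
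\end{remark}

\begin{definition}[admissibility]\label{def:adm}
A class is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(i)] It contains the constant profiles.
\item[(ii)] (Capping) If $f\in\cC$ and $y\ge1$, then $f\cdot\II[\xi<y]\in\cC$.
\item[(iii)] (Splicing) If $f,f'\in\cC$ and $f(y)=f'(y)>0$, then $\cC$ contains the profile equal to $\min\{f,f'\}$ for $\xi\le y$ and to $f$ for $\xi\ge y$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:hazard}
Limits on how fast the hazard rate can fall from one threshold to the next give admissible classes. Let $\lambda_f(\xi):=\ln[f(\xi-1)/f(\xi)]$, with the value $\infty$ if $f(\xi)=0$. For nondecreasing functions $\psi_\xi$ on $[0,\infty]$ with $\psi_\xi(0)\le0$, consider the class defined by
\begin{equation}\label{eq:hazard}
\lambda_f(\xi+1)\ge\psi_\xi(\lambda_f(\xi)),\qquad 1\le\xi<X.
\end{equation}
Properties (i) and (ii) are immediate. For (iii), fix $\xi$. The spliced profile agrees at $\xi$ with one of $f,f'$ and is no larger than that profile at $\xi\pm1$. Its hazard is therefore no larger at $\xi$ and no smaller at $\xi+1$, so (\ref{eq:hazard}) is preserved.

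The choice $\psi_\xi(\lambda)=\lambda$ gives the log-concave profiles, including Gaussian, Gumbel, exponential, and uniform tails. The choice $\lambda-\kappa$ allows a bounded violation of log-concavity. The choice $c_\xi\lambda$ gives log-concavity on a nonlinear scale, which covers Pareto tails. The choice $\lambda/(1+\gamma\lambda)$ bounds the increments of $1/\lambda_f$, as in the von Mises condition of extreme value theory. The choice $0$ imposes nothing.
\end{remark}

\begin{definition}[ladder number]\label{def:ladder}
Let $g>0$. A \emph{$g$-ladder} of length $J\ge0$ from $(f_0,x_0)$ consists of profiles $f_0,\dots,f_J$ and integers $x_0\ge x_1\ge\dots\ge x_J\ge1$ such that $f_0(x_0)>0$ and, for $1\le i\le J$, we have $f_i(x_{i-1})>0$ and
\begin{equation}\label{eq:ladder}
\frac{f_i(\xi)}{f_{i-1}(\xi)}\le e^{-g}\,\frac{f_i(x_{i-1})}{f_{i-1}(x_{i-1})}
\qquad\text{for all integers }0\le\xi<x_i .
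\end{equation}
The \emph{ladder number} $\Lambda_g(\cC;f,x)$ is the largest length of a $g$-ladder in $\cC$ from $(f,x)$.
\end{definition}

\begin{remark}
Inequality (\ref{eq:ladder}) says that every threshold below $x_i$ understates the advantage of $f_i$ over $f_{i-1}$ at $x_{i-1}$ by a factor of at least $e^g$. It is unchanged when a profile is rescaled. Taking $\xi=0$ shows that $f_i(0)/f_i(x_i)$ falls by a factor of at least $e^g$ per step. Hence
\begin{equation}\label{eq:trivial}
\Lambda_g(\cC;f,x)\le g^{-1}\ln[f(0)/f(x)].
\end{equation}
\end{remark}

\begin{definition}[NestedPI policy]
The policy works in stages $k=2,3,\dots$. In stage $k$, for each $n\in\{4,8,\dots,2^k\}$ and $j\in\{1,\dots,k\}$, it runs $2k$ independent copies of $\Nest(o,j,n)$ in Algorithm~\ref{alg:nest}. Each copy is stopped after $2^k$ evaluations if it has not finished.
\end{definition}

\begin{algorithm}[ht]
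\caption{$\Nest(v,j,n)$: an estimate of the function $S_v$}\label{alg:nest}
\begin{algorithmic}[1]
\IF{$j=0$ or $v$ is a leaf}
\STATE Draw a rollout from $v$, evaluate its leaf $a$, and return $\xi\mapsto\II[r(a)\ge\xi]$.
\ENDIF
\FOR{each of $m:=\log_2n$ independent sweeps}
\STATE $B\leftarrow\{v\}$ and $W(v)\leftarrow1$
\FOR{each depth below $v$}
\STATE Let the candidates be the children $u$ of the nodes $u'\in B$, with $w(u)\leftarrow W(u')\pi(u|u')$.
\STATE $\hat S_u\leftarrow\Nest(u,j-1,n)$ for each candidate, with fresh randomness
\STATE $F\leftarrow\sum_uw(u)\hat S_u$
\STATE $\displaystyle p(u)\leftarrow\min\Big\{1,\ n\sup_{\xi\in[0,\infty)}\frac{w(u)\hat S_u(\xi)}{F(\xi)+e^{-n}}\Big\}$
\STATE Form the new $B$ by keeping each candidate independently with probability $p(u)$, and set $W(u)\leftarrow w(u)/p(u)$ for those kept.
\ENDFOR
\STATE The output of the sweep is $\xi\mapsto\sum_{a\in B}W(a)\II[r(a)\ge\xi]$.
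\ENDFOR
\STATE Return the average of the $m$ outputs.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The selection index of a node is its largest estimated share of the PI over all thresholds. The policy fits no model and extrapolates no tail. The supremum is a finite maximum that depends on the rewards only through their order.
\end{remark}

\section{Key Claims}

\begin{theorem}[cost of max bandit tree search]\label{thm:main}
Let $\cC$ be a class, and let $f\in\cC$ satisfy $f(X)\ge e^{-\ell}f(0)$ with $1\le\ell\le e^{2\Gamma}$. Let $x\in\{1,\dots,X\}$ and $\Lambda:=\Lambda_\Gamma(\cC;f,x)$.
\begin{enumerate}
\item[a)] On every instance of type $(\cC,f,\delta)$, the NestedPI policy satisfies
\[
\PP[\rmax_T\ge x]\ge1-1/T\qquad\text{whenever }\ln T\ge606\,\Gamma(\Lambda+1).
\]
\item[b)] Assume that $\cC$ is admissible, $\delta\ge2$, $D\ge32$, and $\ell\le\min\{D/4,e^{\Gamma/2}\}$. For every policy and every $T$, there is an instance of type $(\cC,f,\delta)$ with the given $K$ and $D$ on which
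\[
\PP[\rmax_T\ge x]\le Te^{-\Gamma\Lambda/12}.
\]
This holds even if the policy knows $\cC$, $f$, $\delta$, $x$, and $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $T^*$ be the least budget with which some policy reaches $x$ with probability at least $1/2$ on all instances of the type. Under the conditions of (b), and if $\Gamma\Lambda\ge12$, the theorem gives
\[
\ln T^*=\Theta(\Gamma\Lambda)
\]
with absolute constants, and NestedPI needs only a fixed power of $T^*$. The restriction on $\ell$ in (b) holds if $\ell\le\sqrt D$. It also holds if $\ell\le D/4$ and $\delta\ge\ln D$.
\end{remark}

The theorem follows from two propositions. The first concerns an individual instance.

\begin{proposition}[upper bound of evaluations]\label{prop:upper}
Let $g\ge\ln(KD)$, and let $x,J\ge1$ be integers with $S_o(x)\ge\exp(-e^g)$. Let $\cG$ be a set of nodes containing $o$ such that
\begin{equation}\label{eq:cover}
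\PP_v[r\ge y\text{ and the rollout stays in }\cG]\ge e^{-g}S_v(y)
\end{equation}
for all $v\in\cG$ and $y\in\{0,\dots,x\}$. Suppose that no nodes $o=v_0,v_1,\dots,v_J$ of $\cG$, each strictly below the previous one, have tails that form a $g$-ladder from $(S_o,x)$. Then NestedPI satisfies $\PP[\rmax_T\ge x]\ge1-1/T$ whenever $\ln T\ge202\,gJ$.
\end{proposition}

\begin{proposition}[lower bound of evaluations]\label{prop:lower}
Let $\cC$ be admissible, $\delta\ge2$, $D\ge32$, and $1\le\ell\le D/4$. Suppose that $f(X)\ge e^{-\ell}f(0)$ and that $\cC$ contains a $\Gamma$-ladder of length $J$ from $(f,x)$. There are an integer $M\ge\max\{4,e^\Gamma/(16\ell)\}$, a fixed tree with fixed $\pi$, and random rewards in $\{0,\dots,X\}$, such that every realization has type $(\cC,f,\delta)$ and every policy satisfies
\[
\PP[\rmax_T\ge x]\le T\left(\frac2{M+1}\right)^J.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
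For (a), take $g=3\Gamma$ and let $\cG$ contain all nodes. By (\ref{eq:type}), $S_o(x)\ge e^{-\ell-\delta}\ge\exp(-e^g)$. Replacing the tails $S_{v_i}$ by the profiles $f_{v_i}$ costs a factor of at most $e^{2\delta}$ in (\ref{eq:ladder}). A $3\Gamma$-ladder of tails therefore gives a $\Gamma$-ladder in $\cC$, and Proposition~\ref{prop:upper} applies with $J=\Lambda+1$.

For (b), apply Proposition~\ref{prop:lower} with $J=\Lambda$. Since $M^3\ge16M\ge e^{\Gamma/2}$, we have $(M+1)/2\ge\sqrt M\ge e^{\Gamma/12}$. On some realization of the rewards, the success probability is at most its average.
\end{proof}

\section{Proofs}

\subsection{Proof for Proposition~\ref{prop:upper}}

Fix a power of two $n\in[e^{24g},2e^{24g})$, and put $\theta:=e^{-g}/(2m)$ with $m=\log_2n$. Since $e^g\ge2D\ge4$ and $n/m\ge\sqrt n$,
\begin{equation}\label{eq:n}
n\le e^{25g},\qquad n\theta\ge e^{11g}/2\ge8192\,D^2e^{3g}.
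\end{equation}
In a sweep, we set $w(u)=0$ if $u$ is not a candidate and $W(u)=0$ if $u$ is not kept. The first lemma holds on every instance.

\begin{lemma}\label{lem:cost}
The output $\hat S$ of $\Nest(v,j,n)$ satisfies $\EE\hat S(\xi)\le S_v(\xi)$ for every $\xi$. At every depth of a sweep, $\EE F(\xi)\le S_v(\xi)$. The expected number of evaluations is at most $n^{4j}$.
\end{lemma}

\begin{proof}
The cases where $j=0$ or $v$ is a leaf are clear. Given the estimates, the mean of $W(u)$ is $w(u)$ if $p(u)>0$ and zero otherwise. By induction on depth, $\EE w(u)$ and $\EE W(u)$ are at most the probability that a rollout from $v$ visits $u$. Summing over leaves gives the first claim. The second follows from the first because the recursive calls use fresh randomness.

For the cost, fix a depth and group the thresholds by the value of $i=\lfloor\log_2(1+e^nF(\xi))\rfloor$. The functions $\hat S_u$ are nonincreasing and take finitely many values. Within one group, they therefore attain their maxima at a common threshold $\xi^*$, and
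\[
\sum_u\ \sup_{\xi\text{ in the group}}\frac{w(u)\hat S_u(\xi)}{F(\xi)+e^{-n}}\le\frac{F(\xi^*)}{2^ie^{-n}}\le2.
\]
There are at most $1+\log_2(1+e^nF(0))$ groups. By Jensen's inequality and $\EE F(0)\le1$, their expected number is at most $2n$. Hence $\EE|B|\le4n^2$, and the expected number of direct recursive calls is at most $mDK\cdot4n^2\le n^4$. Given the past, each has expected cost at most $n^{4(j-1)}$ by induction.
\end{proof}

Say that a ladder \emph{starts at} $(v,y)$ if it is a $g$-ladder from $(S_v,y)$ formed by the tails of a strictly descending sequence in $\cG$ that begins with $v$. By Definition~\ref{def:ladder}, no ladder starts at $(v,0)$.

\begin{lemma}\label{lem:accuracy}
Let $v\in\cG$, $y\in\{0,\dots,x\}$, and $S_v(y)\ge\exp(-e^g)$. If no ladder of length $j$ starts at $(v,y)$, then the output of $\Nest(v,j,n)$ satisfies
\[
\PP[\hat S(y)\ge\theta S_v(y)]\ge1-1/n.
\]
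\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$, the hypothesis forces $y=0$, and $\hat S(0)=1$. At a leaf the output is exact. Now let $j\ge1$ and let $v$ be internal.

\emph{Step 1: a threshold for each descendant.}
For $u\in\cG$ strictly below $v$ with $S_u(y)>0$, let $\xi_u$ be the least $\xi\in\{0,\dots,y\}$ such that
\begin{equation}\label{eq:contact}
\frac{S_u(\xi)}{S_v(\xi)}\ge e^{-g}\frac{S_u(y)}{S_v(y)}.
\end{equation}
It exists because $\xi=y$ qualifies. We check that the induction hypothesis applies to $(u,\xi_u)$ with $j-1$. This is clear if $\xi_u=0$. Otherwise (\ref{eq:contact}) fails at $\xi=0$, so $S_u(\xi_u)\ge S_u(y)>e^gS_v(y)$. Moreover, the minimality of $\xi_u$ makes $(S_v,y),(S_u,\xi_u)$ a step of a ladder. Hence no ladder of length $j-1$ starts at $(u,\xi_u)$. In both cases, each call at $u$ satisfies
\begin{equation}\label{eq:accurate}
\hat S_u(\xi_u)\ge\theta S_u(\xi_u)
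\end{equation}
with probability at least $1-1/n$, given the past.

\emph{Step 2: the denominators.}
Consider one sweep, and index its depths by $d=1,\dots,D'$, where $D'\le D$. Let $E_d$ be the event that, at depth $d$,
\begin{equation}\label{eq:Ed}
F(\xi)+e^{-n}\le45De^gS_v(\xi)\qquad\text{for all }\xi\in\{0,\dots,y\}.
\end{equation}
Group these integers by $\lfloor-\ln S_v(\xi)\rfloor$. There are at most $2e^g$ groups. At the least element $\xi^*$ of a group, Lemma~\ref{lem:cost} and Markov's inequality give $F(\xi^*)\le16De^gS_v(\xi^*)$, except with probability $1/(16De^g)$. This implies (\ref{eq:Ed}) on the group, because $F(\xi)\le F(\xi^*)$, $S_v(\xi^*)\le eS_v(\xi)$, and $e^{-n}\le S_v(\xi)$. Thus all the events $E_d$ hold with probability at least $7/8$.

\emph{Step 3: the mass that reaches the leaves.}
Let $Y$ be the set of leaves below $v$ whose reward is at least $y$ and whose path from $v$ lies in $\cG$. Put $Q(u):=\PP_u[Y]\le S_u(y)$ and $\mu:=Q(v)$. By (\ref{eq:cover}), $\mu\ge e^{-g}S_v(y)$. Call $v$ \emph{clean}. Call a candidate $u$ clean if its parent is clean, $Q(u)>0$, and (\ref{eq:accurate}) holds. Define
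\[
Z_d:=\sum_{u\text{ clean at depth }d}W(u)Q(u).
\]
Then $Z_0=\mu$, and the output of the sweep at $y$ is at least $Z_{D'}$.

Since $Q(u')=\sum_u\pi(u|u')Q(u)$, the candidates at depth $d$ with a clean parent satisfy $\sum w(u)Q(u)=Z_{d-1}$. Let $U_d$ be the part of this sum contributed by candidates that are not clean. Then
\[
Z_d=Z_{d-1}-U_d+V_d,\qquad V_d:=\sum_{u\text{ clean at depth }d}[W(u)-w(u)]Q(u).
\]
Condition on everything up to and including the estimates at depth $d$. A clean candidate has $p(u)>0$, so $V_d$ has conditional mean zero. Hence $\EE Z_d\le\mu$. Step 1 gives $\EE U_d\le\EE Z_{d-1}/n$, and therefore
\[
\PP\Big[\sum_dU_d\ge\mu/4\Big]\le4D/n\le1/8.
\]

On $E_d$, use $\xi_u$ in the supremum that defines $p(u)$. By (\ref{eq:accurate}), (\ref{eq:Ed}), (\ref{eq:contact}), and (\ref{eq:n}), every clean candidate satisfies
\[
p(u)\ge\min\Big\{1,\frac{n\theta\,w(u)Q(u)}{45De^{3g}\mu}\Big\}
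\ge\min\Big\{1,\frac{128D\,w(u)Q(u)}{\mu}\Big\}.
\]
On this event, the conditional variance of $V_d$ is
\[
\sum_{u\text{ clean}}w(u)^2Q(u)^2\Big(\frac1{p(u)}-1\Big)\le\frac{\mu Z_{d-1}}{128D}.
\]
The event $E_d$ is determined before the pruning at depth $d$. Thus the variables $\II[E_d]V_d$ are martingale differences, and their sum has second moment at most $\mu^2/128$. By Chebyshev's inequality, the sum is at most $-\mu/4$ with probability at most $1/8$.

Outside these three exceptional events, $Z_{D'}\ge\mu/2$. One sweep therefore outputs at least $\mu/2$ with probability at least $5/8$. Some sweep does so with probability at least $1-2^{-m}=1-1/n$. The average is then at least $\mu/(2m)\ge\theta S_v(y)$.
\end{proof}

By Lemma~\ref{lem:accuracy}, $\Nest(o,J,n)$ returns $\hat S(x)>0$ with probability at least $1-1/n$. In that case it has evaluated a leaf with reward at least $x$. Let $\ln T\ge202gJ$ and $k:=\lceil\frac12\log_2T\rceil$. Then $2^k\ge e^{101gJ}\ge4n^{4J}$, so stage $k$ includes the pair $(n,J)$. By Lemma~\ref{lem:cost} and Markov's inequality, each of its $2k$ copies succeeds within its budget with probability at least $1/2$. They all fail with probability at most $4^{-k}\le1/T$. Finally, $k\ge202$, so the stages up to $k$ use at most $4k^32^k\le4^{k-1}\le T$ evaluations. This proves Proposition~\ref{prop:upper}.

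\begin{remark}
The accuracy $\theta$ is the same at every level. Estimates of lower level affect only the pruning probabilities, for which the weights compensate, so their errors do not multiply through the recursion. The thresholds $\xi_u$ appear only in the analysis. This is why the policy need not know the class.
\end{remark}

\subsection{Proof for Proposition~\ref{prop:lower}}

We first put a ladder into a normal form. Intervals in this subsection consist of integers.

\begin{lemma}\label{lem:normal}
In an admissible class, a $g$-ladder can be replaced by one with the same $f_0$ and the same thresholds such that, for $1\le i\le J$,
\begin{equation}\label{eq:normal}
f_i\le f_{i-1},\qquad f_i=f_{i-1}\ \text{on }[x_{i-1},X],\qquad f_i\le e^{-g}f_{i-1}\ \text{on }[0,x_i).
\end{equation}
\end{lemma}

\begin{proof}
Write $f_0',\dots,f_J'$ for the given ladder, and set $f_0:=f_0'$. We maintain
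\begin{equation}\label{eq:invariant}
f_i(\xi)/f_i(x_i)\ge f_i'(\xi)/f_i'(x_i)\qquad\text{for }\xi<x_i .
\end{equation}
Given $f_{i-1}$, rescale $f_i'$ so that $f_i'(x_{i-1})=f_{i-1}(x_{i-1})$. Let $f_i$ equal $\min\{f_{i-1},f_i'\}$ on $[0,x_{i-1}]$ and $f_{i-1}$ on $[x_{i-1},X]$. Splicing gives $f_i\in\cC$, and the first two properties hold.

For $\xi<x_i$, inequality (\ref{eq:ladder}) and inequality (\ref{eq:invariant}) for $i-1$ give $f_i'(\xi)\le e^{-g}f_{i-1}(\xi)$. This proves the third property and shows that $f_i(\xi)=f_i'(\xi)$. Since $f_i(x_i)\le f_i'(x_i)$, inequality (\ref{eq:invariant}) holds for $i$.
\end{proof}

Take a ladder in this form with $g=\Gamma$, $f_0=f$, and $x_0=x$. Set
\[
s:=\lceil D/\ell\rceil,\qquad b:=\lfloor e^\delta/4\rfloor,\qquad M:=s(K-1)b.
\]
Then $\max\{4,e^\Gamma/(16\ell)\}\le M\le e^\Gamma/4$.

We specify $\pi$ by giving each leaf a positive mass and choosing children in proportion to the masses of their subtrees. Let $\mu_v(\xi)$ be the mass of the leaves below $v$ with reward at least $\xi$, so that $S_v=\mu_v/\mu_v(0)$. Because $\cC$ is closed under rescaling, it suffices to verify (\ref{eq:type}) with $\mu_v$ in place of $S_v$.

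\paragraph{Trees without hidden information.}
Let $h\in\cC$ have all its positive values within a factor $e^\ell$ of one another. Round each positive value up to a power of two, obtaining $\bar h$ with $h\le\bar h\le2h$. Then $\bar h$ is the tail of a measure on $\{0,\dots,X\}$ with at most $1.5\ell+2$ atoms. Make one leaf per atom, with the position of the atom as its reward and the same mass. Arrange these leaves in a binary tree $P(h)$ in which each internal node splits off its lowest remaining atom. Its depth is at most $1.5\ell+1$.

An internal node whose lowest atom is $a$ has $\mu_v=\min\{\bar h,\bar h(a)\}$. This lies between one and two times $\min\{h,h(a)\}$, which belongs to $\cC$ by splicing $h$ with a constant. At a leaf, $\mu_v$ is a capped constant and belongs to $\cC$.

\paragraph{The recursive construction.}
Let $\mathcal T_J:=P(f_J)$. For $i=J,\dots,1$, build $\mathcal T_{i-1}$ from a path of $s$ nodes, called the spine, whose first node is the root. Each spine node has $K-1$ side children. Each side child is the root of a balanced binary tree with $b$ exits, called \emph{doors}. The last spine node has one further child, the root of $P(f_{i-1}\II[\xi<x_{i-1}])$.

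Each of the $M$ doors is the root of an independent copy of $\mathcal T_i$. One door, chosen uniformly, is \emph{correct}. Behind every other door, replace each reward $r$ by $\min\{r,x_i-1\}$. We call these $M$ doors a \emph{gate of level $i$}. The shape of the tree and its masses do not depend on the correct doors.

By (\ref{eq:trivial}), $J\le\ell/\Gamma$. Since $\Gamma\ge6$, the depth of $\mathcal T_0$ is at most
\[
\frac\ell\Gamma\Big(\frac D\ell+1+1.5\delta\Big)+1.5\ell+1\le\frac D6+3\ell+1\le D.
\]
We extend shorter branches to depth $D$ by nodes with one child.

\paragraph{The type of the instance.}
Let $\mu_i$ be the mass function at the root of $\mathcal T_i$. We claim that
\begin{equation}\label{eq:mass}
f_i\le\mu_i\le4f_i\ \text{ on }[0,X],\qquad\mu_i\le2f_i\ \text{ on }[x_i,X].
\end{equation}
This holds for $i=J$. Assume it for $i$, and use (\ref{eq:normal}). On $[x_{i-1},X]$, only the correct door contributes to $\mu_{i-1}$, and $f_i=f_{i-1}$. Below $x_{i-1}$, the tree at the end of the spine contributes between $f_{i-1}$ and $2f_{i-1}$. The doors add $\mu_i\le2f_{i-1}$ on $[x_i,x_{i-1})$, and $M\mu_i\le4Me^{-\Gamma}f_{i-1}\le f_{i-1}$ on $[0,x_i)$. This proves (\ref{eq:mass}).

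The same calculation places the mass function of each spine node between $h$ and $4h$. Here $h=f_{i-1}$ if the correct door is below the node, and $h=f_{i-1}\II[\xi<x_{i-1}]$ otherwise. A node of a side tree has a mass function between $h$ and $4bh$, where $h=f_i$ or $h=f_i\II[\xi<x_i]$ according to the same distinction. Caps imposed by enclosing gates multiply $\mu_v$ and $h$ by the same indicator. All these profiles belong to $\cC$, and $4b\le e^\delta$. Hence every realization has type $(\cC,f,\delta)$.

\paragraph{The number of evaluations.}
Suppose that the path to a leaf passes through only $i<J$ doors. Its uncapped reward is below $x_i$, so no cap affects it. Such a leaf gives no information and has reward below $x$.

For a leaf behind $J$ doors, give the player the following information. Reveal whether its doors are correct in the order of levels $J,J-1,\dots,1$, stopping at the first incorrect door. This determines the reward, because deeper gates impose caps that are no larger. The reward can reach $x$ only if all $J$ doors are correct.

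Call a gate \emph{solved} once its correct door has been revealed as correct. A \emph{trial} is the first revelation concerning a door of an unsolved gate. Each revelation constrains just one gate. Given the history, the correct doors of the unsolved gates are therefore independent and uniform among their untried doors.

Give a gate the potential $t/(M+1)$ after $t$ unsuccessful trials, and the potential $1$ when it is solved. The conditional expected increase in a trial is
\[
\frac1{M-t}\Big(1-\frac t{M+1}\Big)+\Big(1-\frac1{M-t}\Big)\frac1{M+1}=\frac2{M+1}.
\]
Let $N_i$ be the number of solved gates of level $i$ after $T$ rounds, and put $N_{J+1}:=T$. There are at most $N_{i+1}$ trials at level $i$. Indeed, for $i<J$ a door is tried only after the gate immediately behind it has been solved, and different doors have different gates behind them. Summing the potentials gives
\[
\EE N_i\le\frac2{M+1}\EE N_{i+1}.
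\]
If $J\ge1$, reaching $x$ requires $N_1=1$, and the bound follows by iteration. For $J=0$ it is trivial. This proves Proposition~\ref{prop:lower}.

\section{Discussion}

Theorem~\ref{thm:main} reduces the analysis of a tail assumption to a deterministic question about its profiles. We now answer this question in the cases closest to the max bandit literature.

\subsection{Order optimality for log-concave tails}

\begin{lemma}\label{lem:lc}
Let $\cC$ be the class of log-concave profiles, and let $g,\ell\ge1$. Let $x=(1-\varepsilon)X$ be an integer with $\varepsilon\le1/2$ and $X-x\ge\ell$, and put $L:=\ln(1+1/\varepsilon)$. Every $f\in\cC$ with $f(X)\ge e^{-\ell}f(0)$ satisfies
\[
\Lambda_g(\cC;f,x)\le\min\big\{\ell/g,\ \sqrt{3\ell L/g}\big\},
\]
and some such $f$ satisfies $\Lambda_g(\cC;f,x)+1\ge\frac19\min\{\ell/g,\sqrt{\ell L/g}\}$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Take a ladder of length $J\ge1$ in the form (\ref{eq:normal}). We know that $J\le\ell/g$. The functions $H_i:=-\ln f_i$ are finite, convex, and nondecreasing. Put
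\[
s_i:=H_i(x_i)-H_i(x_i-1),\qquad d_i:=x_{i-1}-x_i+1.
\]
Convexity and (\ref{eq:normal}) give
\begin{equation}\label{eq:slopes}
s_id_i\le H_i(x_{i-1})-H_i(x_i-1)\le H_{i-1}(x_{i-1})-H_{i-1}(x_i-1)-g\le s_{i-1}d_i-g.
\end{equation}
In particular, $s_i\le s_0\le\ell/(\varepsilon X)\le1\le g$. The quantities $A_i:=H_i(x_i)-H_i(0)\ge0$ satisfy
\[
A_{i-1}-A_i=[H_i(x_{i-1})-H_i(x_i)]+[H_i(0)-H_{i-1}(0)]\ge s_i(d_i-1)+g\ge s_id_i.
\]
Hence $\sum_is_id_i\le\ell$. Also, $\sum_id_i\le x+J\le X$.

Put $t_i:=s_i+\ell/X$. Then $\sum_it_id_i\le2\ell$ and $t_0/t_J\le e^L$, while (\ref{eq:slopes}) gives $t_{i-1}/t_i\ge1+g/(t_id_i)$. The function $z\mapsto\ln(1+g/z)$ is convex and decreasing, so
\[
L\ge\sum_{i=1}^J\ln\Big(1+\frac g{t_id_i}\Big)\ge J\ln\Big(1+\frac{gJ}{2\ell}\Big)\ge\frac{gJ^2}{3\ell},
\]
where the last step uses $gJ\le\ell$.

\emph{Lower bound.} Let $R:=(1+\varepsilon)X$, $\nu:=\ell/L$, and $f_0(\xi):=(1-\xi/R)^\nu$, so that $f_0(X)=e^{-\ell}$. Put
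\[
\tau:=\max\{3g/\nu,\sqrt{3g/\nu}\},\qquad y_i:=R-2\varepsilon Xe^{i\tau}.
\]
Thus $y_0=x$. Let $J$ be the largest index with $y_J>0$. For $1\le i\le J$, define
\[
x_i:=\lceil y_i\rceil,\qquad f_i(\xi):=\exp\Big(-\int_0^\xi\frac{\nu\,dt}{R-\min\{t,y_i\}}\Big).
\]
These profiles are log-concave, and their hazard rates are nonincreasing in $i$, including $i=0$. For an integer $\xi<x_i$, the interval $[\xi,x_{i-1}]$ contains $[y_i,y_{i-1}]$. Hence
\[
\ln\frac{f_i(x_{i-1})f_{i-1}(\xi)}{f_{i-1}(x_{i-1})f_i(\xi)}
\ge\int_{y_i}^{y_{i-1}}\Big(\frac\nu{R-t}-\frac\nu{R-y_i}\Big)dt
=\nu(\tau-1+e^{-\tau})\ge\frac{\nu\tau^2}{2+\tau}\ge g,
\]
where we used $e^{-\tau}\ge(2-\tau)/(2+\tau)$. This is (\ref{eq:ladder}). Finally, $y_{J+1}\le0$ gives $(J+1)\tau\ge L-\ln2\ge L/3$, which implies the stated bound.
\end{proof}

Call an instance \emph{$\delta$-log-concave} if every node $v$ has a nonincreasing log-concave function $f_v$ on $[0,\infty)$ with $f_v\le S_v\le e^\delta f_v$. Let
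\[
q(\ell):=\max\{\xi:S_o(\xi)\ge e^{-\ell}\}
\]
be the top-$e^{-\ell}$ level of the rollout reward.

\begin{corollary}\label{cor:lc}
There are absolute constants $c,C>0$ with the following properties. For $0<\varepsilon\le1/2$, put
\[
\Psi:=\min\Big\{\ell,\ \sqrt{\ell\,\Gamma\ln(1/\varepsilon)}\Big\}.
\]
\begin{enumerate}
\item[a)] Let $\Gamma\le\ell\le e^\Gamma$. On every $\delta$-log-concave instance, NestedPI achieves $\rmax_T\ge(1-\varepsilon)q(\ell)$ with probability at least $1-1/T$ for every $T\ge e^{C\Psi}$.
\item[b)] Let $\delta\ge3$ and $C\Gamma\le\ell\le\min\{D/4,e^{\Gamma/2}/2\}$. For every policy and $T$, there is a $\delta$-log-concave instance on which this event has probability at most $Te^{-c\Psi}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose an integer $X$ with $\varepsilon X\ge2\ell+2$, and let $x:=\lceil(1-\varepsilon)X\rceil$. Then $X-x\ge2\ell$ and $\varepsilon/2\le1-x/X\le\varepsilon$.

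For (a), we may assume $q(\ell)>0$. Rescale the rewards so that $q(\ell)=X$, which does not change the policy. We have $f_o(X)\ge e^{-\ell-\delta}\ge e^{-2\ell}f_o(0)$. Apply Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:lc} with $2\ell$ in place of $\ell$, noting that $\Gamma=O(\Psi)$.

For (b), apply Theorem~\ref{thm:main}(b) to the profile constructed in Lemma~\ref{lem:lc}, with $\ell-2$ and $\delta-1$ in place of $\ell$ and $\delta$. For large $C$, the lemma gives $(\Gamma-1)\Lambda=\Omega(\Psi)$. By (\ref{eq:mass}), $S_o(X)\ge e^{2-\ell}/4\ge e^{-\ell}$, so $q(\ell)=X$. The rewards are integers, so reaching $(1-\varepsilon)X$ is the same as reaching $x$.

It remains to check real thresholds. The profiles in (\ref{eq:normal}) are log-concave and agree with $f_0$ on $[x,X]$. Their hazards are therefore at most $\lambda_{f_0}(X)\le\nu/(X-x)\le1$. The same bound holds on the support of every profile used in the construction. Log-linear interpolation on the support thus costs a factor of at most $e$ in the tolerance, and the instance is $\delta$-log-concave.
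\end{proof}

\begin{remark}
With uniform rollouts, $q(D\ln K)$ is the largest reward in the tree. For fixed $K$ and $\varepsilon$ and for $\delta=O(\ln D)$, NestedPI therefore finds a $(1-\varepsilon)$-optimal leaf among up to $K^D$ leaves with $\exp O(\sqrt{D\ln D})$ evaluations. Part (b), with $\ell=D/4$ and $\delta=\ln D$, shows that this order cannot be improved. Part (a) also holds on any increasing nonnegative transformation of the reward that makes the tails log-concave, and the policy need not know the transformation.
\end{remark}

\subsection{Expected maximal reward}

The usual objective of the max bandit problem is $\EE\rmax_T$. Let $\mathrm{Best}(N)$ be the expected maximum of $N$ independent rollouts from the root.

\begin{corollary}
Let $0<\varepsilon\le1/2$ and $\ell:=\ln(N/\varepsilon)+\Gamma\le e^\Gamma$. On every $\delta$-log-concave instance, NestedPI satisfies $\EE\rmax_T\ge(1-3\varepsilon)\mathrm{Best}(N)$ whenever $\ln T\ge C\sqrt{\ell\,\Gamma\ln(1/\varepsilon)}$, where $C\ge1$ is an absolute constant.
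\end{corollary}

\begin{proof}
Let $q'>q(\ell)$. Then $f_o(q')<e^{-\ell}$ and $f_o(0)\ge e^{-\delta}$. For $\xi\ge q'$, log-concavity gives
\[
S_o(\xi)\le e^\delta f_o(q')\,[f_o(q')/f_o(0)]^{\xi/q'-1}\le e^{-(\ell-\delta)\xi/q'}.
\]
Hence $\mathrm{Best}(N)\le q'+N\int_{q'}^\infty S_o(\xi)d\xi\le(1+\varepsilon)q'$. Let $q'$ decrease to $q(\ell)$. Since $T\ge1/\varepsilon$, Corollary~\ref{cor:lc}(a) gives $\EE\rmax_T\ge(1-\varepsilon)^2q(\ell)$. Finally, $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$.
\end{proof}

For fixed $\varepsilon$, and within this range, $T$ evaluations are thus worth $\exp\Omega((\ln T)^2/\Gamma)$ random rollouts.

\subsection{Tolerance for additive rewards}

Group contribution formulas \citep{joback1987} express a property as a sum over the parts of a molecule. The simplest such model is easy to optimize by other means. We use it to show that the tolerance absorbs all effects of discreteness, even when the contributions have very different sizes and no Gaussian approximation holds.

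\begin{proposition}
On the complete $K$-ary tree with uniform rollouts, let $r(k_1,\dots,k_D)=\sum_da_d(k_d)$ with arbitrary $a_d(k)\ge0$. This instance is $9\ln(KD)$-log-concave.
\end{proposition}

\begin{proof}
Fix $v$ and put $Z:=KD\ge4$. The Chernoff bound $G(\xi):=\inf_{\beta\ge0}\EE_ve^{\beta(r-\xi)}$ is log-concave, nonincreasing, and at least $S_v(\xi)$. It suffices to prove $S_v\ge Z^{-9}G$. The functions agree if the reward below $v$ is constant or if $\xi$ is at least its maximum. Also, $G=1$ for $\xi\le\EE_vr$. We may therefore assume that $\xi$ is at least the mean and below the maximum.

Choose $\beta\ge0$ so that the law $\tilde\PP\propto e^{\beta r}\PP_v$ has mean reward $\xi$. For each undecided coordinate, let $Y_d:=\max_ka_d(k)-a_d(k_d)$. Put $Y:=\sum_dY_d$ and $\bar Y:=\tilde\EE Y>0$. Then
\[
S_v(\xi)=G(\xi)\,\tilde\EE\big[e^{-\beta(\bar Y-Y)}\II[Y\le\bar Y]\big].
\]
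Under $\tilde\PP$, the $Y_d$ are independent, $\tilde\PP[Y_d=0]\ge1/K$, and a choice with deficit $y$ has probability at most $e^{-\beta y}$. Jensen's inequality gives
\[
\bar Y\,\tilde\PP[Y\le\bar Y]\ge\tilde\EE(\bar Y-Y)_+\ge\max_d\tilde\EE(\tilde\EE Y_d-Y_d)_+\ge\bar Y/Z.
\]
The variance of $\beta Y$ is at most $Z$, so Cantelli's inequality gives $\tilde\PP[\beta Y>\beta\bar Y-1]\ge1/(2Z)$.

Draw two independent vectors of deficits, and let $t:=\ln(8Z^3)$. Some entry has $\beta Y_d>t$ with probability at most $2Ze^{-t}=1/(4Z^2)$. With probability at least $1/(4Z^2)$, therefore, no entry does, the first vector has $Y\le\bar Y$, and the second has $\beta Y>\beta\bar Y-1$.

Change the first vector into the second one entry at a time. On this event, the last vector with $Y\le\bar Y$ has $\beta(\bar Y-Y)\le t$. There are at most $D+1\le Z$ vectors in the sequence, each with law $\tilde\PP$. Hence $\tilde\PP[Y\le\bar Y,\ \beta(\bar Y-Y)\le t]\ge1/(4Z^3)$, and $S_v(\xi)\ge G(\xi)/(32Z^6)\ge Z^{-9}G(\xi)$.
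\end{proof}

\subsection{Relation to previous tail assumptions}

The shape of the reward distribution at the root is not enough for a superpolynomial gain. Let $\cC$ contain all profiles, and take any $f$ with $f(x)>0$. For $1\le i\le g^{-1}\ln[f(0)/f(x)]$, define
\[
f_i:=\max\{e^{-ig}f,\ f(x)\},\qquad x_i:=\min\{\xi:e^{-ig}f(\xi)<f(x)\}.
\]
Then $f_i(x_{i-1})=f_{i-1}(x_{i-1})=f(x)$, and $f_i=e^{-g}f_{i-1}$ below $x_i$. This ladder attains the integer part of (\ref{eq:trivial}). In the range of Theorem~\ref{thm:main}(b), every policy therefore needs a fixed power of the cost of random search for sufficiently rare targets, even if $f$ is Gaussian. The hard instances have bounded rewards. Assuming that every node is sub-Gaussian with an unspecified variance proxy, as in \citet{kikkawa2024a}, does not exclude them.

The Gaussian model of \citet{kikkawa2024b} says more, since it makes the hazard rate increase at every node. Corollary~\ref{cor:lc} shows that this property alone gives a superpolynomial gain, with no need to estimate a mean or a variance. The Gaussian family itself is not admissible. Our upper bound applies to it, but a policy that exploits its exact form may be faster.

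\section{Summary}

We characterized the cost of max bandit tree search by the ladder number of the tail assumption. For every admissible class, each step of a ladder costs a polynomial factor, and NestedPI pays no more than a fixed power of the necessary cost without knowing the class. For log-concave tails and fixed accuracy, the cost of random search, $e^\ell$, falls to $\exp\Theta(\sqrt{\ell\,\Gamma})$.

Optimality here concerns the order of the logarithm of the cost. The constants in our upper bound are large, and we report no experiments and claim no advantage at practical budgets. The model requires fixed rewards at the leaves and known rollout probabilities, and the hard instances use nonuniform rollouts. We have not determined whether MCTS with the MaxSearch or PIUCB index attains the same order. That question, sharp constants, and classes that are not closed under splicing remain open.

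\begin{thebibliography}{99}

\bibitem[Addario-Berry and Maillard(2020)]{addario2020}
L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2(1), 2020.

\bibitem[Asai and Wissow(2024)]{asai2024}
M.~Asai and S.~Wissow. Extreme value Monte Carlo tree search for classical planning. arXiv:2405.18248, 2024.

\bibitem[Baudry et~al.(2022)]{baudry2022}
D.~Baudry, Y.~Russac, and E.~Kaufmann. Efficient algorithms for extreme bandits. In \emph{AISTATS}, 2022.

\bibitem[Bernstein and Vazirani(1997)]{bernstein1997}
E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM Journal on Computing}, 26(5), 1997.

\bibitem[Carpentier and Valko(2014)]{carpentier2014}
A.~Carpentier and M.~Valko. Extreme bandits. In \emph{NeurIPS}, 2014.

\bibitem[Cazenave(2009)]{cazenave2009}
T.~Cazenave. Nested Monte-Carlo search. In \emph{IJCAI}, 2009.

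\bibitem[Cazenave(2012)]{cazenave2012}
T.~Cazenave. Monte Carlo beam search. \emph{IEEE Transactions on Computational Intelligence and AI in Games}, 4(1), 2012.

\bibitem[Cicirello and Smith(2005)]{cicirello2005}
V.~A. Cicirello and S.~F. Smith. The max $K$-armed bandit: A new model of exploration applied to search heuristic selection. In \emph{AAAI}, 2005.

\bibitem[Cohen(2015)]{cohen2015}
E.~Cohen. Multi-objective weighted sampling. In \emph{IEEE Workshop on Hot Topics in Web Systems and Technologies}, 2015.

\bibitem[Coquelin and Munos(2007)]{coquelin2007}
P.-A. Coquelin and R.~Munos. Bandit algorithms for tree search. In \emph{UAI}, 2007.

\bibitem[Dean and Dupuis(2009)]{dean2009}
T.~Dean and P.~Dupuis. Splitting for rare event simulation: A large deviation approach to design and analysis. \emph{Stochastic Processes and their Applications}, 119(2), 2009.

\bibitem[Joback and Reid(1987)]{joback1987}
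K.~G. Joback and R.~C. Reid. Estimation of pure-component properties from group-contributions. \emph{Chemical Engineering Communications}, 57, 1987.

\bibitem[Kahn and Harris(1951)]{kahn1951}
H.~Kahn and T.~E. Harris. Estimation of particle transmission by random sampling. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.

\bibitem[Karp and Pearl(1983)]{karp1983}
R.~M. Karp and J.~Pearl. Searching for an optimal path in a tree with random costs. \emph{Artificial Intelligence}, 21, 1983.

\bibitem[Kikkawa and Ohno(2024a)]{kikkawa2024a}
N.~Kikkawa and H.~Ohno. Materials discovery using max $K$-armed bandit. \emph{Journal of Machine Learning Research}, 25(100), 2024a.

\bibitem[Kikkawa and Ohno(2024b)]{kikkawa2024b}
N.~Kikkawa and H.~Ohno. Unified theory of upper confidence bound policies for bandit problems targeting total reward, maximal reward, and more. arXiv:2411.00339, 2024b.

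\bibitem[Kocsis and Szepesv\'ari(2006)]{kocsis2006}
L.~Kocsis and C.~Szepesv\'ari. Bandit based Monte-Carlo planning. In \emph{ECML}, 2006.

\bibitem[Langberg and Schulman(2010)]{langberg2010}
M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, J.~Qian, and W.~Mou. Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485, 2026.

\bibitem[Munos(2011)]{munos2011}
R.~Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{NeurIPS}, 2011.

\bibitem[Nishihara et~al.(2016)]{nishihara2016}
R.~Nishihara, D.~Lopez-Paz, and L.~Bottou. No regret bound for extreme bandits. In \emph{AISTATS}, 2016.

\bibitem[Prellberg and Krawczyk(2004)]{prellberg2004}
T.~Prellberg and J.~Krawczyk. Flat histogram version of the pruned and enriched Rosenbluth method. \emph{Physical Review Letters}, 92, 2004.

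\bibitem[Rohatgi et~al.(2025)]{rohatgi2025}
D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Sinclair and Jerrum(1989)]{sinclair1989}
A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82(1), 1989.

\bibitem[Streeter and Smith(2006)]{streeter2006}
M.~J. Streeter and S.~F. Smith. A simple distribution-free approach to the max $k$-armed bandit problem. In \emph{Principles and Practice of Constraint Programming}, 2006.

\end{thebibliography}

\end{document}
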